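\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CRPS}{\mathcal{C}_{\mathrm{RPS}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{The private dynamic capacity theorem from one entropy estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilde and Hsieh determined the net rates at which a finite-dimensional
memoryless quantum channel can trade public communication, private
communication, and secret key. This paper gives a short proof of their theorem
that assumes no coding theorem. The direct part rests on one lower bound for
the output entropy of a random codebook, which follows from the
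Golden--Thompson inequality and the operator concavity of the logarithm. The
bound gives reliability below the Holevo information and secrecy above it, so
it replaces both the packing lemma and the covering lemma. The three converse
bounds follow from one short list of entropy inequalities. Secrecy is required,
in trace norm, of the private message and key that a protocol generates. The
original paper also lists the consumed resources in its secrecy condition, and
we show that the theorem needs them to be left out.
\end{abstract}

\section{Introduction}

A noisy channel can carry a message that an eavesdropper cannot read. Wyner
made this precise for classical channels~\cite{Wyner}, and Csisz\'ar and
K\"orner added a public message alongside the private one~\cite{CK}. The
private capacity of a quantum channel was found by Devetak~\cite{Devetak} and
by Cai, Winter, and Yeung~\cite{CWY}. Later work added a public
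message~\cite{DS}, a shared key~\cite{HLB}, and then both~\cite{HW}. Guided by
the Collins--Popescu analogy between secrecy and entanglement~\cite{CP}, Wilde
and Hsieh united these results in the private dynamic capacity
theorem~\cite{WH}, in which each of the three resources may be consumed or
generated.

The direct part of that theorem draws its strength from the publicly-enhanced
private father protocol of Ref.~\cite{HW}. That protocol pastes together the
key-assisted codes of Ref.~\cite{HLB} and places them under a
Holevo--Schumacher--Westmoreland code~\cite{Holevo,SW}. The key-assisted codes
in turn need a packing argument for the receiver and a covering argument for
the eavesdropper.

Shorter routes to these ingredients are now available. Position-based decoding
and convex splitting give private codes~\cite{Wilde17}, and Salek \emph{et al.}\
used them to send a public and a private message together~\cite{Salek}.
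Cheng~\cite{Cheng} and Beigi and Tomamichel~\cite{BT} gave brief analyses of the
decoding error. Covering estimates free of typical subspaces appear in
Refs.~\cite{Hayashi,CG,CGHHL}, and Wilde has recently reduced convex splitting
to binary hypothesis testing~\cite{Wilde26}. A proof assembled from these tools
still needs one estimate for decoding, a different one for secrecy, and an
argument that the public and private messages can be decoded together.

In this article a single estimate serves all three purposes. We bound the
output entropy of a random codebook from below by the expected logarithm of a
sum of two scalars; see~\eqref{eq:master}. Factoring out the first scalar shows
that a small codebook can be decoded. Factoring out the second shows that a
large codebook has nearly the entropy of the average state. Both conclusions
concern entropies, so the chain rule joins the public and private layers of the
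code before any measurement is chosen. The proof needs no typical subspaces,
pinching, smoothing, hypothesis tests, or gentle measurement lemma, and it
cites only the textbook facts listed in Section~\ref{sec:def}.

Several of the steps have precedents. Lemma~\ref{lem:trace} is Audenaert's way
of transferring the Golden--Thompson inequality to other
functions~\cite[proof of Theorem~4]{Audenaert}, applied to $x\ln x$. Ahlswede
and Winter used Golden--Thompson to remove random summands one at a
time~\cite{AW}. Averaging the other codewords inside a logarithm, and then
bounding $\ln(1+z)$ by a power of $z$, is Hayashi's method for
covering~\cite{Hayashi}. That method, sharpened in Ref.~\cite{CGHHL}, is the
closest antecedent of our estimate. Our two scalars are built from the
distribution of Nussbaum and Szko{\l}a~\cite{NS}, and the decoder is that of
Ref.~\cite{BT}. The code is a superposition code as in Ref.~\cite{CK}. The three
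noiseless protocols and the choice of auxiliary variables in the converse come
from Ref.~\cite{WH}. To our knowledge, the bound~\eqref{eq:master} and its use
for both reliability and secrecy are new.

Section~\ref{sec:def} fixes the model and explains the one point at which we
correct the definitions of Ref.~\cite{WH}: secrecy cannot be demanded of
resources that a protocol uses up. Section~\ref{sec:theorem} contains the
theorem, Section~\ref{sec:direct} its direct part, and
Section~\ref{sec:converse} its converse.

\section{Definitions and notation}\label{sec:def}

All quantum systems have finite dimension and all alphabets are finite.
Logarithms are natural; dividing every rate and entropy by $\ln2$ converts to
bits. We write $H$ and $I$ for von Neumann entropy and mutual information,
$|W|$ for the alphabet size of a classical register $W$, and $\pi^W$ for its
uniform state. A scalar added to a matrix stands for that multiple of the
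identity.

A channel $\cN^{A'\to B}$ from Alice to Bob has an isometric extension
$U_{\cN}^{A'\to BE}$, and Eve holds $E$. A protocol for $n$ uses of the channel
involves six classical registers:
\begin{center}
\begin{tabular}{lccc}
 & public communication & private communication & secret key\\ \hline
generated & $K$ & $M$ & $T$\\
consumed & $L$ & $J$ & $V$
\end{tabular}
\end{center}
The messages $K,M$ and the shared key $V$ are independent and uniform. Alice
applies an arbitrary encoding channel to her copies of them and obtains $T$,
$L$, $J$, and the channel input $A'^n$. She keeps $T$, sends $L$ over a
noiseless public channel, and sends $J$ over a noiseless private channel. Let
$\omega$ be the state after $A'^n$ has passed through $U_{\cN}^{\otimes n}$. Bob
measures $B^nLJV$ to produce estimates $\hat K,\hat M,\hat T$. The protocol has
error at most $\epsilon$ if
\begin{align}
\Pr\{(\hat K,\hat M,\hat T)\neq(K,M,T)\}&\le\epsilon,\label{eq:rel}\\
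\bigl\|\omega^{MTKLE^n}-\pi^{MT}\otimes\omega^{KLE^n}\bigr\|_1&\le\epsilon.
\label{eq:sec}
\end{align}
Thus $M$ and $T$ must stay secret even if Eve is given both public registers.

A triple $(R,P,S)$ is \emph{achievable} if there are protocols for
$n=1,2,\dots$ such that the error tends to zero, each of the six rates
$\frac1n\ln|K|,\dots,\frac1n\ln|V|$ has a finite limit, and
\[
\frac1n\Bigl(\ln\frac{|K|}{|L|},\ \ln\frac{|M|}{|J|},\ \ln\frac{|T|}{|V|}\Bigr)
\longrightarrow(R,P,S).
\]
The private dynamic capacity region $\CRPS(\cN)$ is the closure of the set of
achievable triples. This is the catalytic model of Ref.~\cite{WH}, in which only
net rates count.

\begin{remark}\label{rem:secrecy}
The secrecy condition displayed in Section~5 of Ref.~\cite{WH} has $MTJV$ where
\eqref{eq:sec} has $MT$. The one-time pad used in the direct part of that paper
satisfies \eqref{eq:sec} but violates the stronger condition. In fact the
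theorem fails if the stronger condition is taken literally. For a channel with
constant output, it makes $M$ nearly independent of $LJV$, which is all the
information Bob has. No rate $P>0$ is then achievable, although the stated
region contains $(-1,1,-1)$. We therefore use \eqref{eq:sec} in both directions.
The conditions of Ref.~\cite{WH} imply \eqref{eq:rel} and \eqref{eq:sec} with
$\epsilon$ doubled, so our converse contains the converse proved there.
\end{remark}

We use two facts about matrices~\cite{Bhatia}. The first is the
Golden--Thompson inequality $\Tr e^{F+G}\le\Tr e^Fe^G$ for Hermitian $F,G$. The
second is that the logarithm is operator concave on positive definite matrices.
It therefore obeys Jensen's inequality $\Ex\ln G\le\ln\Ex G$ and lies below its
tangents:
\begin{equation}\label{eq:tangent}
\ln F\le\ln G+\mathrm{D}_G(F-G),\qquad
\mathrm{D}_G(F)\equiv\int_0^\infty(G+t)^{-1}F(G+t)^{-1}\,dt .
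\end{equation}
Here $\mathrm{D}_G$ is the derivative of the logarithm at $G$. It satisfies
$\mathrm{D}_G(G)=1$ and $\mathrm{D}_G(1)=G^{-1}$.

We also use the chain rule and the following facts about a classical register
$W$ and a quantum system $Q$~\cite{WildeBook,AF}.
\begin{itemize}
\item $0\le H(W|Q)\le\ln|W|$. Discarding part of a conditioning system never
decreases a conditional entropy, whether the conditioned system is classical or
quantum.
\item (Pinsker) $\|\rho^{WQ}-\rho^W\otimes\rho^Q\|_1^2\le2I(W;Q)_\rho$.
\item (Fano, with data processing) If a measurement of $Q$ finds $W$ with error
probability at most $\epsilon$, then $H(W|Q)\le\epsilon\ln|W|+\ln2$.
\item (Alicki--Fannes) If two states differ by at most $\epsilon<1$ in trace
norm, then their values of $H(W|Q)$ differ by at most $4\epsilon\ln|W|+2\ln2$.
\end{itemize}

\section{The private dynamic capacity theorem}\label{sec:theorem}

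\begin{theorem}[Wilde and Hsieh~\cite{WH}]\label{thm:main}
Let $\cN$ be a finite-dimensional quantum channel. With error defined by
\eqref{eq:rel} and \eqref{eq:sec},
\begin{equation}\label{eq:region}
\CRPS(\cN)=\overline{\bigcup_{k\ge1}\frac1k\,\CRPS^{(1)}(\cN^{\otimes k})}.
\end{equation}
Here $\CRPS^{(1)}(\cN)$ consists of the real triples $(R,P,S)$ that satisfy
\begin{align}
R+P&\le I(YX;B)_\sigma,\label{eq:RP}\\
P+S&\le I(Y;B|X)_\sigma-I(Y;E|X)_\sigma,\label{eq:PS}\\
R+P+S&\le I(YX;B)_\sigma-I(Y;E|X)_\sigma\label{eq:RPS}
\end{align}
for some distribution $p(x,y)$ and density operators $\rho_{x,y}^{A'}$, where
\begin{equation}\label{eq:state}
\sigma^{XYBE}\equiv\sum_{x,y}p(x,y)\proj{x}^X\otimes\proj{y}^Y\otimes
U_{\cN}\rho_{x,y}^{A'}U_{\cN}^\dagger .
\end{equation}
\end{theorem}

The two inclusions are established separately.
\begin{enumerate}
\item The direct part reaches the apex of the cone
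\eqref{eq:RP}--\eqref{eq:RPS} with a random code, and the rest of the cone with
noiseless protocols.
\item The converse reads a state of the form \eqref{eq:state} off an arbitrary
protocol and compares five of its entropies with the sizes of the registers.
\end{enumerate}

\section{Achievable rate region}\label{sec:direct}

Three protocols have zero error and do not use the noisy channel. In secret key
distribution, Alice draws a uniform $T$ and sends $J=T$. In private-to-public
transmission, she sends $J=K$. In the one-time pad, she sends $L=M+V$ modulo
$|M|=|V|$. They achieve all nonnegative multiples of $(0,-1,1)$, $(1,-1,0)$, and
$(-1,1,-1)$, respectively. Running them beside another protocol, on independent
registers, adds the net rates and leaves the error unchanged.

Fix a state $\sigma$ of the form \eqref{eq:state} and set
\begin{equation}\label{eq:apex}
(R_0,P_0,S_0)\equiv\bigl(I(X;B)_\sigma,\ I(Y;B|X)_\sigma,\ -I(Y;E|X)_\sigma\bigr).
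\end{equation}
This triple meets \eqref{eq:RP}--\eqref{eq:RPS} with equality. If $(R,P,S)$
meets them with respective slacks $s_1,s_2,s_3\ge0$, then
\[
(R,P,S)=(R_0,P_0,S_0)+s_1(0,-1,1)+s_2(1,-1,0)+s_3(-1,1,-1),
\]
because the two sides give the same values to $R+P$, $P+S$, and $R+P+S$. Also,
grouping the channel uses in blocks of $k$, with a fixed input for any left
over, shows that $\frac1k\CRPS(\cN^{\otimes k})\subseteq\CRPS(\cN)$. It therefore
suffices to prove, for every channel, that \eqref{eq:apex} lies in
$\CRPS(\cN)$.

\subsection{The entropy of a random codebook}

Let $f(x)\equiv x\ln x$, with $f(0)=0$. Let $\alpha$ and $\beta$ be uniform on
$(0,1)$, independent of each other and of everything else. The first lemma
bounds the effect of adding one term to a mixture.

\begin{lemma}\label{lem:trace}
Let $F,G\ge0$, and let $\{u_i\}$ be an orthonormal eigenbasis of $F$ with
eigenvalues $a_i$. Then
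\[
\Tr f(F+G)-\Tr f(G)\le
\Ex\sum_{i:\,a_i>0}a_i\,\langle u_i|\,1+\ln(\alpha a_i+G)\,|u_i\rangle .
\]
\end{lemma}

\begin{proof}
The inequality $\Tr h(F+G)\le\sum_i\langle u_i|h(a_i+G)|u_i\rangle$ is
Golden--Thompson when $h(x)=e^{-tx}$, and it is an equality when $h$ is affine.
It therefore holds for $h=f$, since Frullani's integral and an integration by
parts give
\[
f(x)=x\int_0^\infty\frac{e^{-t}-e^{-tx}}{t}\,dt
=\int_0^\infty\frac{e^{-tx}-1+x(1-e^{-t})}{t^2}\,dt
\]
for $x>0$, and the last integral also vanishes at $x=0$. Now subtract
$\Tr f(G)=\sum_i\langle u_i|f(G)|u_i\rangle$ and use
$f(a+x)-f(x)=a\,\Ex[1+\ln(\alpha a+x)]$ for $a>0$.
\end{proof}

Let $\sigma^{XYQ}=\sum_{x,y}p(x,y)\proj x\otimes\proj y\otimes\sigma_{x,y}$ be any
state that is classical on $X$ and $Y$. A \emph{random codebook} $C$ of size $N$
consists of a word $X^n$ drawn from $\prod_tp(x_t)$ and words
$Y^n(1),\dots,Y^n(N)$ that, given $X^n$, are drawn independently from
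$\prod_tp(y_t|X_t)$. Choose $W\in\{1,\dots,N\}$ uniformly and independently of
$C$, and prepare $Q^n$ in the state $\bigotimes_t\sigma_{X_t,Y_t(W)}$. We regard
$C$ as a classical register, so conditioning on it averages over codebooks.

\begin{lemma}\label{lem:codebook}
Fix a real number $r$, let $N=\lceil e^{nr}\rceil$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $r<I(Y;Q|X)_\sigma$, then $H(W|Q^nC)=o(1)$.
\item[(ii)] If $r>I(Y;Q|X)_\sigma$, then $H(Q^n|C)\ge nH(Q|X)_\sigma-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with $n=1$ and arbitrary $N$. Put
$\sigma_x\equiv\sum_yp(y|x)\sigma_{x,y}$ and fix spectral decompositions
$\sigma_{x,y}=\sum_ia_i\proj{u_i}$ and $\sigma_x=\sum_jb_j\proj{v_j}$, with the
dependence on $x,y$ suppressed. Draw $(x,y,i,j)$ with probability
$p(x,y)\,a_i\,|\langle u_i|v_j\rangle|^2$ and set $a\equiv a_i$, $b\equiv b_j$.
Given $(x,y)$, the index $i$ has probability $a_i$. Given $x$, the index $j$ has
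probability $\langle v_j|\sigma_x|v_j\rangle=b_j$. Hence $a,b>0$ with probability
one, and
\begin{equation}\label{eq:means}
\Ex\ln a=-H(Q|XY)_\sigma,\qquad\Ex\ln b=-H(Q|X)_\sigma .
\end{equation}

Build the output state one codeword at a time, through the partial sums
$G_m\equiv\frac1N\sum_{l=1}^m\sigma_{X,Y(l)}$ with $G_0=0$. In the $m$th term
below, $a_i$ and $u_i$ belong to $\sigma_{X,Y(m)}$:
\begin{align}
-H(Q|C)&=\sum_{m=1}^N\Ex\bigl[\Tr f(G_m)-\Tr f(G_{m-1})\bigr]\notag\\
&\le1+\frac1N\sum_{m=1}^N\Ex\sum_{i:\,a_i>0}a_i\,
\langle u_i|\ln\Bigl(\frac{\alpha a_i}N+G_{m-1}\Bigr)|u_i\rangle\notag\\
&\le1+\frac1N\sum_{m=1}^N\Ex\sum_{i:\,a_i>0}a_i\,
\langle u_i|\ln\Bigl(\frac{\alpha a_i}N+\frac{m-1}N\sigma_X\Bigr)|u_i\rangle
\notag\\
&=1+\frac1N\sum_{m=1}^N\Ex\ln\Bigl(\frac{\alpha a}N+\frac{m-1}N\,b\Bigr)\notag\\
&\le1+\Ex\ln\Bigl(\frac{\alpha a}N+\beta b\Bigr).\label{eq:master}
\end{align}
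The first line is a telescoping sum, since $G_N$ is the state of $Q$ given $C$.
The second is Lemma~\ref{lem:trace} with $F=\sigma_{X,Y(m)}/N$. The third is
Jensen's inequality, because $G_{m-1}$ has mean $\frac{m-1}N\sigma_X$ given $X$,
$Y(m)$, and $\alpha$. The fourth expands $\sigma_X$ in its eigenbasis. The last
holds because a left Riemann sum of an increasing function is at most its
integral.

Since $\Ex\ln\alpha=\Ex\ln\beta=-1$, the identities \eqref{eq:means} give
\[
1+\Ex\ln\frac{\alpha a}N=-\ln N-H(Q|XY)_\sigma=-H(WQ|C),\qquad
1+\Ex\ln(\beta b)=-H(Q|X)_\sigma .
\]
Put $Z\equiv N\beta b/(\alpha a)$. Factoring one or the other term out of the
logarithm in \eqref{eq:master} yields
\begin{equation}\label{eq:two}
H(W|QC)\le\Ex\ln(1+Z),\qquad H(Q|X)_\sigma-H(Q|C)\le\Ex\ln(1+Z^{-1}).
\end{equation}

Now let $n$ be general. If $r\le0$, then $N=1$, claim (i) is trivial, and case
(ii) cannot occur. So assume $r>0$, which gives $e^{nr}\le N\le2e^{nr}$. Apply
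\eqref{eq:two} to $\sigma^{\otimes n}$ with product eigenbases. The ratio $b/a$ is
then a product of $n$ independent copies of the one-letter ratio $b'/a'$. For
$|\theta|<1$ we have $\Ex(\beta/\alpha)^\theta=1/(1-\theta^2)$, and so
\[
\Ex Z^\theta\le\frac{2e^{n\varphi(\theta)}}{1-\theta^2},\qquad
\varphi(\theta)\equiv r\theta+\ln\Ex(b'/a')^\theta .
\]
The function $\varphi$ is smooth, with $\varphi(0)=0$ and, by \eqref{eq:means},
$\varphi'(0)=r-I(Y;Q|X)_\sigma$. Thus $\Ex Z^\theta\to0$ for some small $\theta$,
which is positive in case (i) and negative in case (ii). Both claims now follow
from \eqref{eq:two} and the bound $\ln(1+z)\le z^s/s$ with $s=|\theta|$. This
bound holds for $0<s\le1$ because $(1+z)^s\le1+z^s\le e^{z^s}$.
\end{proof}

\subsection{A decoder from a conditional entropy}

The next lemma is a known consequence of the fact that conditional min-entropy
is at most conditional entropy~\cite{KRS,TCR}. The measurement of
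Ref.~\cite{BT} gives it directly.

\begin{lemma}\label{lem:decoder}
For every state $\sum_w\proj w^W\otimes F_w^Q$, some measurement of $Q$ finds $W$
with error probability at most $H(W|Q)$.
\end{lemma}

\begin{proof}
Restrict $Q$ to the support of $G\equiv\sum_wF_w$. The operators
$\Lambda_w\equiv\mathrm{D}_G(F_w)$ are positive and sum to the identity. For
$\eta>0$, inequality \eqref{eq:tangent} reads
$\ln(F_w+\eta)-\ln G\le\Lambda_w+\eta G^{-1}-1$. Take the trace against $F_w$, sum
over $w$, and let $\eta\to0$ to obtain
\[
-H(W|Q)=\sum_w\Tr F_w(\ln F_w-\ln G)\le\sum_w\Tr F_w\Lambda_w-1.\qedhere
\]
\end{proof}

\subsection{The publicly-enhanced private father protocol}

We now reach the triple \eqref{eq:apex}. Fix $\delta>0$, let $T,L,J$ be trivial,
and take
\[
|K|=\bigl\lceil e^{n(I(X;B)_\sigma-\delta)}\bigr\rceil,\qquad
|M|=\bigl\lceil e^{n(I(Y;B|X)_\sigma-\delta)}\bigr\rceil,\qquad
|V|=\bigl\lceil e^{n(I(Y;E|X)_\sigma+\delta)}\bigr\rceil .
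\]
Draw independent words $X^n(k)$ from $\prod_tp(x_t)$, and call this list $C_0$.
Given $C_0$, draw independent words $Y^n(k,m,v)$ from $\prod_tp(y_t|X_t(k))$. Let
$C$ be the list of all words of both kinds. Alice sends
$\bigotimes_t\rho_{X_t(K),Y_t(K,M,V)}$. The chain rule, the independence of
$K,M,C$, and the removal of conditioning systems give
\begin{align}
H(KM|B^nVC)&\le H(K|B^nC_0)+H(M|B^nKVC),\label{eq:bob}\\
I(M;KE^n|C)&\le H(E^n|KC_0)-H(E^n|KMC).\label{eq:eve}
\end{align}

Given $K$ and $C_0$ alone, the state of $B^nE^n$ is
$\bigotimes_t\sigma^{BE}_{X_t(K)}$, where $\sigma_x^{BE}$ is the state of $BE$ in
\eqref{eq:state} given $X=x$. In particular $H(E^n|KC_0)=nH(E|X)_\sigma$. Each of
the other three terms on the right is an instance of Lemma~\ref{lem:codebook}.
\begin{enumerate}
\item The list $C_0$ is a random codebook with index $K$, with the lemma's
$(X,Y,Q)$ taken to be $(\text{a constant},X,B)$. Part (i) gives
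$H(K|B^nC_0)=o(1)$.
\item Given $K=k$ and $V=v$, the input depends on $C$ only through $X^n(k)$ and
the words $Y^n(k,\cdot,v)$. These form a random codebook with index $M$. Part (i)
with $Q=B$ gives $H(M|B^nKVC)=o(1)$.
\item Given $K=k$ and $M=m$, the same holds for $X^n(k)$ and the words
$Y^n(k,m,\cdot)$, with index $V$. Part (ii) with $Q=E$ gives
$H(E^n|KMC)\ge nH(E|X)_\sigma-o(1)$.
\end{enumerate}

The sum of the left sides of \eqref{eq:bob} and \eqref{eq:eve} thus tends to
zero. It is an average over $C$, so for each $n$ we can fix a codebook such that
\[
H(KM|B^nV)+I(M;KE^n)=o(1).
\]
Both terms are nonnegative. Lemma~\ref{lem:decoder}, with $W=KM$ and $Q=B^nV$,
gives \eqref{eq:rel}, and Pinsker's inequality gives \eqref{eq:sec}, with
$\epsilon\to0$. Each limiting rate is within $\delta$ of its value in
\eqref{eq:apex}. Letting $\delta\to0$ completes the direct part.

\begin{remark}
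The same rates hold with guarantees for each pair of messages. The quantity
$\Pr\{\text{error}\mid k,m\}+\|\omega_{k,m}^{E^n}-\omega_k^{E^n}\|_1$ has mean at
most $2\epsilon$. Keep the half of the values $k$ for which its mean over $m$ is
smallest. For each of these, keep and renumber the best half of the values $m$
(rounding up both times). By Markov's inequality, the quantity is at most
$8\epsilon$ for every remaining pair.
\end{remark}

\section{Catalytic converse proof}\label{sec:converse}

Take a sequence of protocols that achieves $(R,P,S)$. With $X\equiv KL$ and
$Y\equiv MTJV$, the state $\omega^{XYB^nE^n}$ has the form \eqref{eq:state} for
the channel $\cN^{\otimes n}$. All entropies in this section refer to $\omega$.
Since $\epsilon\to0$ and $\ln|KMT|=O(n)$, Fano's inequality applied to
\eqref{eq:rel} and the Alicki--Fannes inequality applied to \eqref{eq:sec} give
\begin{equation}\label{eq:conditions}
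H(KMT|B^nLJV)=o(n),\qquad H(MT|XE^n)\ge\ln|MT|-o(n).
\end{equation}
Five estimates follow:
\begin{align*}
H(X)&\ge H(K)=\ln|K|,\\
H(XY)&\ge H(KMV)=\ln|KMV|,\\
H(Y|XE^n)&\ge H(MT|XE^n)\ge\ln|MT|-o(n),\\
H(XY|B^n)&=H(LJV|B^n)+H(KMT|B^nLJV)\le\ln|LJV|+o(n),\\
H(Y|XB^n)&=H(JV|XB^n)+H(MT|B^nKLJV)\le\ln|JV|+o(n).
\end{align*}
Besides \eqref{eq:conditions}, these use only the chain rule and the bounds
$0\le H(W|Q)\le\ln|W|$ for classical $W$. In the last line,
$H(MT|B^nKLJV)\le H(KMT|B^nLJV)$ for the same reason.

Each right-hand side in Theorem~\ref{thm:main} is a signed sum of these five
entropies:
\begin{alignat*}{2}
I(YX;B^n)&=H(XY)-H(XY|B^n)&&\ge\ln\frac{|KM|}{|LJ|}-o(n),\\
I(Y;B^n|X)-I(Y;E^n|X)&=H(Y|XE^n)-H(Y|XB^n)&&\ge\ln\frac{|MT|}{|JV|}-o(n),\\
I(YX;B^n)-I(Y;E^n|X)&=H(X)+H(Y|XE^n)-H(XY|B^n)&&\ge\ln\frac{|KMT|}{|LJV|}-o(n).
\end{alignat*}
Up to $o(n)$, the three logarithms are $n(R+P)$, $n(P+S)$, and $n(R+P+S)$. Hence
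$(R,P-\delta_n,S)$ lies in $\frac1n\CRPS^{(1)}(\cN^{\otimes n})$ for some
$\delta_n\to0$. The right side of \eqref{eq:region} is closed, so it contains
every achievable triple and every limit of such triples. This proves
Theorem~\ref{thm:main}.\qed

\section{Conclusion}

Both directions of the private dynamic capacity theorem can be carried out with
von Neumann entropies. In the direct part, the bound \eqref{eq:master} turns the
noncommutative problem into the moment generating function of a scalar random
variable, and the sign of its argument selects reliability or secrecy. In the
converse, five entropies account for all three faces of the region.

Our argument leaves the regularization in \eqref{eq:region} in place;
Ref.~\cite{WH} treats classes of channels for which it can be removed. We do not
know whether a bound like \eqref{eq:master} for random subspaces would give an
equally short proof of the trade-off between classical communication, quantum
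communication, and entanglement.

\end{document}
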